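# Rescaling versus Free Relaxation for Greedy Algorithms in Banach Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how much the Rescaled Pure Greedy Algorithm can gain if its step size is optimized at every iteration, which amounts to free relaxation. In every smooth Banach space of dimension at least three whose modulus of smoothness is at least of order $u^q$ near zero, the resulting worst-case error on $\mathcal A_1(\mathcal D)$, over all dictionaries, is at least $cm^{-q/(q+2)}$. For each $1<q<2$, we construct a renorming of $\ell_2$ with modulus of smoothness of exact order $u^q$ in which this bound is attained up to a logarithm. In that space, the worst-case error has order $m^{1/q-1}$ for the Rescaled Pure Greedy Algorithm and $m^{-1/2}$ for the Chebyshev Greedy Algorithm.

## 1. Introduction

A greedy algorithm approximates an element $f$ of a Banach space $X$ by selecting elements $\varphi_1,\varphi_2,\ldots$ from a dictionary $\mathcal D$ and updating an approximant $f_m$ after each selection. The standard algorithms differ in the cost of the update. The Chebyshev Greedy Algorithm (**CGA**) of [10] minimizes the error over the span of all selected elements. The Greedy Algorithm with Free Relaxation (**GAFR**) of [11] minimizes it over $\operatorname{span}\{f_{m-1},\varphi_m\}$. Petrova's Rescaled Pure Greedy Algorithm (**RPGA**) [8] minimizes it only over the line spanned by $f_{m-1}+\lambda_m\varphi_m$, with $\lambda_m$ given by a formula. The Rescaled Relaxed Greedy Algorithm (**RRGA**) of Dereventsov and Temlyakov [2] replaces that formula by a line search.

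All four algorithms come with the same guarantee. If the modulus of smoothness of $X$ satisfies $\rho(u)\le\gamma u^q$, $1<q\le2$, then
$$
\|f-f_m\|\le C(\gamma,q)\,|f|_{\mathcal A_1(\mathcal D)}\,m^{1/q-1},\tag{1.1}
$$
see [2, 8, 10, 11]. This rate goes back to the work [4] on convex approximation. It cannot be improved in $\ell_q$, where it is already the order of best $m$-term approximation by the canonical basis, see [12, §3]. That example, however, does not distinguish between the algorithms, and says nothing about other spaces with the same modulus of smoothness. Faster rates for the **CGA** are known under entropy assumptions on the dictionary, see [6, 9]. The Pure Greedy Algorithm, which does not rescale, fails to satisfy (1.1) even in a Hilbert space, see [3, 5] for its rate. We are not aware of an earlier separation of the above four algorithms in the worst case over all dictionaries of an infinite dimensional space.

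Once $\varphi_m$ is selected, the only parameter of the **RPGA** that can be tuned is $\lambda_m$. Minimizing the error of the rescaled approximant over $\lambda_m$ gives the **GAFR**. Petrova points out in [8, §3] that these two updates produce different approximants. Here we show that they can also produce different rates, and we find how large the difference can be.

We first prove that if $X$ is smooth, $\dim X\ge3$, and $\rho(u)\ge\gamma_0u^q$ on $(0,1]$, then the worst-case error of the **GAFR** is at least
$$
c\,m^{-q/(q+2)}.\tag{1.2}
$$
Our estimate also gives an inverse theorem. A smooth space of dimension at least three satisfies $\rho(u)\le\gamma u^2$ if and only if the worst-case error of the **GAFR** is $\mathcal O(m^{-1/2})$.

For $q<2$ there is a gap between (1.1) and (1.2), and the exponent in (1.2) turns out to be sharp. For each $1<q<2$ we construct a space $X_q$, isomorphic to $\ell_2$ and with $\rho(u)\asymp u^q$ on $(0,1]$, in which the worst-case errors have the following orders.

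| Algorithm | Worst-case error in $X_q$ |
|---|---|
| **RPGA**, **RRGA** | $m^{1/q-1}$ |
| **GAFR** | $m^{-q/(q+2)}$, up to a factor $(\log m)^{2/3}$ |
| **CGA** | $m^{-1/2}$ |

As $q\to1$, the three exponents of decay tend to $0$, $1/3$ and $1/2$. Our lower bounds concern estimates that are uniform in $f$ and $\mathcal D$, as (1.1) is, and the examples depend on $m$. We do not treat step sizes that are planned several iterations ahead.

In §2, we define the algorithms and collect the known facts that we use. The lower bound (1.2) is proved in §3. We construct $X_q$ in §4, analyze the **GAFR** in this space in §5, and treat the other three algorithms in §6.

## 2. Notation and Preliminaries

Throughout, $X$ is a real Banach space which is smooth. This means that every $g\ne0$ has a unique norming functional $F_g\in X^*$, with $\|F_g\|=1$ and $F_g(g)=\|g\|$. The modulus of smoothness of $X$ is
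$$
\rho(u):=\sup_{\|x\|=\|y\|=1}\Big\{\tfrac12\big(\|x+uy\|+\|x-uy\|\big)-1\Big\}\le u .
$$
We write $\bar g:=g/\|g\|$. A dictionary $\mathcal D$ is a set of unit vectors with dense span. By $|f|_{\mathcal A_1(\mathcal D)}$ we denote the infimum of all $M>0$ for which $f/M$ lies in the closed convex hull of $\pm\mathcal D$, and $\mathcal A_1(\mathcal D)$ is the set where this quantity is finite. Clearly, $\|f\|\le|f|_{\mathcal A_1(\mathcal D)}$.

The four algorithms have a common form.

- **Step 0:** Set $f_0:=0$.
- **Step $m$:** If $f_{m-1}=f$, set $f_m:=f$. Otherwise, select $\varphi_m\in\mathcal D$ with
$$
|F_{f-f_{m-1}}(\varphi_m)|=\sup_{\varphi\in\mathcal D}|F_{f-f_{m-1}}(\varphi)|,
$$
and let $f_m$ be a best approximation to $f$ from a subspace $X^{(m)}$.

We abbreviate $e_m:=\|f-f_m\|$ and $F_m:=F_{f-f_m}$. The subspaces are as follows.

- **RPGA:** $X^{(m)}$ is spanned by $\hat f_m:=f_{m-1}+\lambda_m\varphi_m$, where $\rho(u)\le\gamma u^q$ and
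$$
\lambda_m=\operatorname{sign}\{F_{m-1}(\varphi_m)\}\,e_{m-1}\Big(\frac{|F_{m-1}(\varphi_m)|}{2\gamma q}\Big)^{\frac1{q-1}}.
$$
- **RRGA:** $X^{(m)}$ is spanned by $\hat f_m:=f_{m-1}+\lambda_m\varphi_m$, where $\lambda_m$ minimizes $\|f-\hat f_m\|$.
- **GAFR:** $X^{(m)}=\operatorname{span}\{f_{m-1},\varphi_m\}$.
- **CGA:** $X^{(m)}=\operatorname{span}\{\varphi_1,\ldots,\varphi_m\}$.

The last three are the algorithms RWRGA, WGAFR and WCGA of [2], with all weakness parameters equal to one. For the **GAFR** we have
$$
e_m=\inf_{\lambda\in\mathbb R}\ \min_{s\in\mathbb R}\|f-s(f_{m-1}+\lambda\varphi_m)\|,
$$
and in this sense it is the **RPGA** with the best step size.

The worst-case error of an algorithm $\mathbf A$ is
$$
E_m(\mathbf A,X):=\sup\frac{\|f-f_m\|}{|f|_{\mathcal A_1(\mathcal D)}}.
$$
The supremum is over all dictionaries, all nonzero $f\in\mathcal A_1(\mathcal D)$, and all runs of $\mathbf A$ in which the required maximizers exist. The next theorem is [8, Theorem 5.3] for the **RPGA**, and [2, Proposition 4.1 and Corollary 5.2] for the other algorithms.

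**Theorem 2.1.** *If $\rho(u)\le\gamma u^q$, $1<q\le2$, then each of the four algorithms satisfies $E_m(\mathbf A,X)\le C(\gamma,q)m^{1/q-1}$, $m\geq 1$.*

Both rescaled algorithms satisfy $\|f-\hat f_m\|\le e_{m-1}$. For the **RPGA**, this is shown in the proof of [8, Theorem 5.3]. Thus the errors never increase.

If $e_m>0$, then by the Hahn–Banach theorem and smoothness, $F_m$ vanishes on $X^{(m)}$. Therefore
$$
F_m(f_m)=0,\qquad F_m(f)=e_m,\qquad |F_m(\varphi_{m+1})|\ge\frac{e_m}{|f|_{\mathcal A_1(\mathcal D)}},\qquad m\ge0.\tag{2.1}
$$

## 3. The general Banach space case

In our example, the algorithm alternates between two almost parallel dictionary elements. Such zigzagging is a classical source of lower bounds, compare [1]. We place the zigzag on an almost flat part of the dual sphere, which we find as in Lindenstrauss's duality between smoothness and convexity [7].

The difficulty is that $F_m(f)=e_m$, so the functionals $F_m$ drift away from this flat part as the error decreases. We deal with the drift by averaging over both the position of the zigzag and the level of the error.

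**Theorem 3.1.** *Let $X$ be a smooth Banach space with $\dim X\ge3$. Then, for all $m\ge1$ and $0<u\le1/8$,*
$$
E_m(\mathbf{GAFR},X)\ge2^{-14}\min\Big\{\rho(u),\ \frac1u\sqrt{\frac{\rho(u)}m}\Big\}.
$$

**Proof:** We write $\rho:=\rho(u)$, which we may assume positive, and set
$$
\varepsilon:=2^{-12}\min\big\{\rho,\ u^{-1}\sqrt{\rho/m}\big\},\qquad\sigma:=32\varepsilon.
$$
We will construct $\mathcal D$ and $f$ with $|f|_{\mathcal A_1(\mathcal D)}\le2$ such that every run has $e_m\ge\varepsilon/2$.

*Coordinates.* Choose unit vectors $x_0,y_0$ with $\|x_0+uy_0\|+\|x_0-uy_0\|>2+\rho$, and a three dimensional subspace $E$ containing them. Let $G_\pm\in E^*$ be the restrictions of $F_{x_0\pm uy_0}$ to $E$, and let $\eta:=\|G_+-G_-\|\le2$. Then
$$
2+\rho<G_+(x_0)+G_-(x_0)+u\eta .
$$
Hence $u\eta>\rho$ and $1-u\eta<G_\pm(x_0)\le1$. In particular, $\varepsilon\le2^{-12}u\eta\le2^{-14}$ and $\sigma\le2^{-10}\eta$.

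Put $G:=(G_++G_-)/2$ and $V:=(G_+-G_-)/\eta$. Then $G(x_0)\ge1-u$ and $|V(x_0)|\le u$. For $|\tau|\le\eta/2$, the functional $G+\tau V$ is a convex combination of $G_\pm$, so
$$
1-u\eta\le\|G+\tau V\|\le1,\qquad|\tau|\le\eta/2.\tag{3.1}
$$
Let $f\in E$ be a unit vector with $G(f)=V(f)=0$, and let $W$ be the restriction of $F_f$ to $E$.

Consider $L=\alpha G+\beta V+zW$. Since $|z|=|L(f)|\le\|L\|$, we have $N:=\|\alpha G+\beta V\|\le2\|L\|$. Moreover, $|\beta|\le N+|\alpha|$, and evaluation at $x_0$ gives $(1-u)|\alpha|\le N+u|\beta|$. It follows that $|\alpha|\le3\|L\|$ and $|\beta|\le5\|L\|$. Thus $(G,V,W)$ is a basis of $E^*$, and its dual basis $(x,h,f)$ satisfies $\|x\|\le3$ and $\|h\|\le5$.

For $|\tau|\le\eta/2$ and $z\in\mathbb R$, we define
$$
L(\tau,z):=G+\tau V+zW,\qquad g_\tau:=h-\tau x .
$$
Since $V(g_\tau)=1$, we have
$$
L(\tau,z)(f)=z,\qquad L(\tau',z)(g_\tau)=\tau'-\tau,\qquad1\le\|g_\tau\|\le8.\tag{3.2}
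$$

*A family of convex functions.* Let $0\le e\le\varepsilon$ and $|\tau|\le\eta/2$. The function $z\mapsto z-e\|L(\tau,z)\|$ increases with slope at least $1-e$, so it has a unique zero $Z=Z(e,\tau)$:
$$
Z=e\,\|L(\tau,Z)\|.\tag{3.3}
$$
The epigraph of $Z(e,\cdot)$ is the convex set $\{(\tau,z):z\ge e\|L(\tau,z)\|\}$. Hence $Z(e,\cdot)$ is convex. By (3.1) and (3.3), $0\le Z\le2e$ and
$$
1-u\eta-2\varepsilon\le\|L(\tau,Z)\|\le1+2\varepsilon.\tag{3.4}
$$
The oscillation of $Z(e,\cdot)$ is therefore at most $\varepsilon(u\eta+4\varepsilon)\le2\varepsilon u\eta$. By convexity, its Lipschitz constant on $[-\eta/4,\eta/4]$ is at most $8\varepsilon u$.

Next, let $0\le e'\le e$ and $Z':=Z(e',\tau)$. By (3.3), the numbers $Z-Z'$ and $(e-e')\|L(\tau,Z)\|$ differ by at most $\varepsilon|Z-Z'|$. Since $u\eta\le1/4$, (3.4) gives
$$
\tfrac12(e-e')\le Z(e,\tau)-Z(e',\tau)\le2(e-e').\tag{3.5}
$$

*Averaging.* Consider the second differences
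$$
D(e,\tau):=Z(e,\tau+\sigma)-2Z(e,\tau)+Z(e,\tau-\sigma)\ge0,
$$
and let $n:=\lfloor\eta/(4\sigma)\rfloor-1\ge\eta/(8\sigma)$. The sum $\sum_{|j|\le n}D(e,j\sigma)$ telescopes, and by the Lipschitz bound it is at most $16\sigma\varepsilon u$. We integrate in $e$. Among the $2n$ pairs $(j\sigma,(j+1)\sigma)$, $-n\le j<n$, there is then a pair $(a,b)$ such that
$$
\int_0^\varepsilon\big(D(e,a)+D(e,b)\big)\,de\le\frac{16\sigma\varepsilon^2u}{n}\le\frac{2^{17}\varepsilon^4u}{\eta}\le\frac{2^{17}\varepsilon^4u^2}{\rho}.\tag{3.6}
$$

*The dictionary.* Let $L_1:=L(a,Z(\varepsilon,a))$. Choose a unit vector $x_1\in E$ with $L_1(x_1)=\|L_1\|$, and put $g_*:=f-\varepsilon x_1$. By (3.3), $L_1(g_*)=0$.

Let $\tau_*:=(a+b)/2$, and let $U$ be the set of unit vectors of $X$ within distance $\varepsilon$ of $\bar g_{\tau_*}$. Since $U$ spans $X$,
$$
\mathcal D:=\{\bar g_*,\ \bar g_a,\ \bar g_b\}\cup U
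$$
is a dictionary. We expand $x_1$ in the basis $(x,h,f)$ and use $x=(g_a-g_b)/\sigma$ to obtain
$$
(1-\varepsilon W(x_1))f=g_*+\varepsilon V(x_1)g_a+\frac\varepsilon\sigma(G+aV)(x_1)\,(g_a-g_b).
$$
Therefore $(1-\varepsilon)|f|_{\mathcal A_1(\mathcal D)}\le\frac32+9\varepsilon$, and $|f|_{\mathcal A_1(\mathcal D)}\le2$.

*The run of the algorithm.* Let $\tau_k:=a$ for odd $k$ and $\tau_k:=b$ for even $k$. We prove by induction that, for $k\ge1$,
$$
f_k\in E,\qquad0<e_k\le\varepsilon,\qquad L_k(f_k)=0,\quad\text{where }L_k:=L(\tau_k,Z(e_k,\tau_k)).\tag{3.7}
$$
The functional $F_f$ vanishes at every $g_\tau$, so it is bounded by $\varepsilon$ on $U$. On the other hand, $F_f(\bar g_*)\ge(1-\varepsilon)/(1+\varepsilon)$. Thus $\varphi_1=\bar g_*$ and $L_1(f_1)=0$. We have
$$
\varepsilon=L_1(f)/\|L_1\|\le e_1\le\|f-g_*\|=\varepsilon,
$$
so $e_1=\varepsilon$ and (3.7) holds for $k=1$.

Assume (3.7) for some $k$. Then $L_k(f-f_k)=e_k\|L_k\|$. Since $X$ is smooth, the restriction of $F_k$ to $E$ is $L_k/\|L_k\|$. By (3.2) and (3.4),
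$$
F_k(\bar g_{\tau_k})=0,\qquad\mu:=|F_k(\bar g_{\tau_{k+1}})|\ge\frac{\sigma}{8(1+2\varepsilon)}>3\varepsilon .
$$
We also have $|F_k(\bar g_*)|\le(e_k+\varepsilon)/(1-\varepsilon)<3\varepsilon$. Finally, $\|g_{\tau_{k+1}}\|\le\|g_{\tau_*}\|+\frac32\sigma\le\frac43\|g_{\tau_*}\|$, so (3.2) gives $|F_k(\bar g_{\tau_*})|\le\frac23\mu$. Hence $|F_k|\le\frac23\mu+\varepsilon<\mu$ on $U$. The algorithm must therefore select $\varphi_{k+1}=\bar g_{\tau_{k+1}}$.

Since $W(f_k)\ge1-\varepsilon$, we may define the affine function
$$
A(\tau):=-\frac{(G+\tau V)(f_k)}{W(f_k)}.
$$
The functional $L(\tau,A(\tau))$ vanishes at $f_k$. Evaluating it at $f-f_k$ gives $A(\tau)\le e_k\|L(\tau,A(\tau))\|$. Together with (3.7), this shows that
$$
A(\tau)\le Z(e_k,\tau)\quad\text{for }|\tau|\le\eta/2,\qquad A(\tau_k)=Z(e_k,\tau_k).\tag{3.8}
$$
We have $A(\tau_k)\ge e_k/2$ by (3.5). The slope of $A$ is at most $2e_k$ in absolute value, because $|V(f_k)|=|V(f-f_k)|\le e_k$. Hence $z:=A(\tau_{k+1})>0$.

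The vectors $f_k$ and $g_{\tau_{k+1}}$ are linearly independent, since $W$ vanishes only at the second. They therefore span the kernel of $L(\tau_{k+1},z)$. The distance from $f$ to this kernel is
$$
e_{k+1}=\frac{z}{\|L(\tau_{k+1},z)\|}\in(0,e_k].
$$
Thus $z=Z(e_{k+1},\tau_{k+1})$, and (3.7) holds for $k+1$.

*The error.* Let $d_k:=e_k-e_{k+1}$. We use (3.5), the identity $Z(e_{k+1},\tau_{k+1})=A(\tau_{k+1})$, and (3.8) to derive
$$
\tfrac12d_k\le Z(e_k,\tau_{k+1})-A(\tau_{k+1})
=Z(e_k,\tau_{k+1})-2A(\tau_k)+A(2\tau_k-\tau_{k+1})\le D(e_k,\tau_k).
$$
By (3.5) again, $D(e,\tau_k)\ge\frac12d_k-4(e_k-e)$ for $0\le e\le e_k$. We integrate this over $[e_k-d_k/8,e_k]$ and use $D\ge0$ to obtain
$$
\int_{e_{k+1}}^{e_k}D(e,\tau_k)\,de\ge\frac{d_k^2}{32}.
$$
It now follows from (3.6) that $\sum_kd_k^2\le2^{22}\varepsilon^4u^2/\rho$. By the Cauchy–Schwarz inequality and the choice of $\varepsilon$,
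$$
\varepsilon-e_m=\sum_{k=1}^{m-1}d_k\le2^{11}\varepsilon^2u\sqrt{m/\rho}\le\frac\varepsilon2,
$$
which completes the proof. $\square$

The restriction on the dimension is needed, since in a plane the **GAFR** recovers $f$ in two steps.

**Corollary 3.2.** *Let $X$ be smooth, $\dim X\ge3$, and $1<q\le2$.*

*(i) If $\rho(u)\ge\gamma_0u^q$ on $(0,1]$ for some $\gamma_0>0$, then $E_m(\mathbf{GAFR},X)\ge c(\gamma_0,q)\,m^{-q/(q+2)}$ for all $m\ge1$.*

*(ii) If $E_m(\mathbf{GAFR},X)=\mathcal O(m^{-q/(q+2)})$, then $\rho(u)\le\gamma u^q$ for some $\gamma$ and all $u>0$.*

*(iii) $E_m(\mathbf{GAFR},X)=\mathcal O(m^{-1/2})$ if and only if $\rho(u)\le\gamma u^2$ for some $\gamma$ and all $u>0$.*

**Proof:** For (i), take $u=\frac18m^{-1/(q+2)}$ in Theorem 3.1.

For (ii), let $u\le1/8$ with $\rho(u)>0$, and take $m=\lceil u^{-2}\rho(u)^{-1}\rceil$. The minimum in Theorem 3.1 is then at least $\rho(u)/\sqrt2$. Hence $\rho(u)\le C(u^2\rho(u))^{q/(q+2)}$, that is, $\rho(u)\le C'u^q$. For $u>1/8$, we use $\rho(u)\le u$.

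Part (iii) follows from (ii) and Theorem 2.1. $\square$

## 4. The space $X_q$

From now on, $1<q<2$ is fixed, and $c,C$ denote positive constants that depend only on $q$ unless stated otherwise. We write the elements of $\mathbb R\times\mathbb R\times\ell_2$ as $\xi=(S\xi,T\xi,Y\xi)$, and denote the norm of $\ell_2$ by $|\cdot|$. For $\xi=(s,t,y)$, let
$$
\psi(y):=|y|\exp(-1/|y|),\qquad w(\xi):=\big(t^2+\psi(y)^2\big)^{1/2},\qquad\Phi(\xi):=s^2+w(\xi)^q,
$$
with $\psi(0):=0$. The function $r\mapsto r\exp(-1/r)$ is increasing, and its second derivative is $r^{-3}\exp(-1/r)>0$. Hence $\psi$, $w$ and $\Phi$ are convex. Moreover, $\Phi$ is even, continuously differentiable, and Lipschitz on bounded sets.

We define $X_q$ to be the space $\mathbb R\times\mathbb R\times\ell_2$ with unit ball $\{\Phi\le1\}$. This set contains a neighborhood of the origin, and since $\psi(y)>1$ for $|y|\geq 2$,
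$$
|S\xi|\le\|\xi\|,\qquad|T\xi|\le\|\xi\|,\qquad|Y\xi|\le2\|\xi\|.
$$
Thus $X_q$ is isomorphic to $\ell_2$. Its unit sphere has large curvature only in the direction of $t$, and only where $w$ is small.

For a unit vector $\xi$, convexity gives $n(\xi):=\Phi'(\xi)\xi\ge1$, and shows that
$$
F_\xi:=\Phi'(\xi)/n(\xi)\tag{4.1}
$$
is a norming functional for $\xi$. Its uniqueness will follow from Lemma 4.2. We also set
$$
R_\xi(d):=\Phi(\xi+d)-1-\Phi'(\xi)d\ge0,\qquad\ell(v):=\log^2(16/v).
$$

**Lemma 4.1.** *Let $\|\xi\|=1$, $w:=w(\xi)$, and $0<v\le1$.*

*(i) If $\|d\|\le1$, then*
$$
R_\xi(d)\le C\big(\|d\|^2+\min\{|Td|^q,\ w^{q-2}|Td|^2\}\big),
$$
*where the minimum means $|Td|^q$ if $w=0$.*

*(ii) If $w\le v$, $Td=0$ and $|Yd|\le1/(14\ell(v))$, then*
$$
R_\xi(d)\le C\big(|Sd|^2+v^q\ell(v)^2|Yd|^2\big).
$$

*(iii) If $w\le v$, then $F_\xi=\alpha S+\beta T+\langle b,Y\cdot\rangle$ with*
$$
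\big||\alpha|-1\big|+|b|\le Cv^q\ell(v),\qquad|\beta|\le2v^{q-1}.
$$

*(iv) If $R_\xi(-d)\le\frac12F_\xi(d)$, then $\|\xi-d\|\le1-cF_\xi(d)$.*

**Proof:** Let $0<r=|y|\le6$. Then $|\nabla\psi|=\psi(r+1)r^{-2}$, and the eigenvalues of $\nabla^2\psi$ are $\psi r^{-4}$ and $\psi(r+1)r^{-3}$, where $\psi$ stands for the number $\psi(y)$. Since $1/r=\log(r/\psi)\le\log(16/\psi)$, we have
$$
|\nabla\psi|\le7\psi\,\ell(\psi),\qquad\|\nabla^2\psi\|\le C\psi\,\ell(\psi)^2.\tag{4.2}
$$
At any point $(s,t,y)$ with such $y$, and with $w$ evaluated at that point,
$$
\nabla_y\Phi=qw^{q-2}\psi\nabla\psi,\qquad\|\nabla_y^2\Phi\|\le Cw^{q-2}\big(|\nabla\psi|^2+\psi\|\nabla^2\psi\|\big).
$$
Because $w\ge\psi$ and $q<2$, it follows that
$$
|\nabla_y\Phi|\le C\psi^q\ell(\psi),\qquad\|\nabla^2_y\Phi\|\le C\psi^q\ell(\psi)^2\le C.\tag{4.3}
$$
Both derivatives vanish at $y=0$. We also note the elementary inequality
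$$
\psi^q\ell(\psi)^j\le Cv^q\ell(v)^j,\qquad0<\psi\le2v,\quad j=1,2.\tag{4.4}
$$

(i) Since $R_\xi$ is convex, it is enough to bound it at $(2Sd,0,2Yd)$ and at $(0,\delta,0)$, where $\delta=2Td$. The first value is at most $C\|d\|^2$ by (4.3) and Taylor's formula.

If $|\delta|\le w/2$, Taylor's formula bounds the second value by $Cw^{q-2}\delta^2\le C|\delta|^q$. If $|\delta|>w/2$, the second value is at most $(w+|\delta|)^q+qw^{q-1}|\delta|\le C|\delta|^q$. In this case $|\delta|^q\le2w^{q-2}\delta^2$ when $w>0$, and (i) follows.

(ii) By (4.2), $|\nabla\psi|\le14v\ell(v)$ wherever $v\le\psi\le2v$. Since $\psi(Y\xi)\le v$, we get $\psi\le2v$ on the segment from $Y\xi$ to $Y\xi+Yd$. We now apply (4.3), (4.4) and Taylor's formula.

(iii) Let $\xi=(s,t,y)$. We have $s^2=1-w^q$, $|\partial_t\Phi|\le qw^{q-1}$, and $|\nabla_y\Phi|\le Cv^q\ell(v)$. Therefore $1-|s|\le v^q$ and $|n(\xi)-2|\le Cv^q\ell(v)$. The claim follows from (4.1), since $\alpha=2s/n(\xi)$ and $n(\xi)\ge1$.

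(iv) The assumption implies $F_\xi(d)\ge0$. For $\zeta:=\xi-d$, we have
$$
\Phi(\zeta)=1-n(\xi)F_\xi(d)+R_\xi(-d)\le1-\tfrac12F_\xi(d).
$$
In particular, $\|\zeta\|\le1$. If $\zeta\ne0$, then $\frac12F_\xi(d)\le\Phi(\bar\zeta)-\Phi(\zeta)\le C(1-\|\zeta\|)$. If $\zeta=0$, the claim holds for any $c\le1$. $\square$

**Lemma 4.2.** *There is $\gamma=\gamma(q)$ such that the modulus of smoothness of $X_q$ satisfies $\rho(u)\le\gamma u^q$ for all $u>0$, and $\rho(u)\ge u^q/8$ for $0<u\le1$. In particular, $X_q$ is smooth.*

**Proof:** Let $\xi,g$ be unit vectors, $u\le1/3$, and $a:=F_\xi(g)$. Then
$$
\xi\pm ug=(1\pm ua)(\xi+d_\pm),\qquad d_\pm:=\pm\frac{u(g-a\xi)}{1\pm ua}.
$$
Here $\|d_\pm\|\le3u$ and $F_\xi(d_\pm)=0$, so $\|\xi+d_\pm\|\ge1$. By convexity, $\|\zeta\|\le\Phi(\zeta)$ whenever $\|\zeta\|\ge1$. Lemma 4.1(i) therefore gives
$$
\|\xi+d_\pm\|\le1+R_\xi(d_\pm)\le1+Cu^q,
$$
and so $\rho(u)\le Cu^q$. For $u>1/3$, we use $\rho(u)\le u$.

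For the lower bound, let $u\le1$ and $N:=\|(1,\pm u,0)\|\in[1,2]$. Then $N^{-2}+(u/N)^q=1$, and hence
$$
2\rho(u)\ge2(N-1)\ge1-N^{-2}\ge u^q/4.\qquad\square
$$

## 5. The Greedy Algorithm with Free Relaxation for $X_q$

The **GAFR** can be slow in $X_q$ only when two things happen together. The normalized residual must lie where $w$ is small. In addition, $Tf_k$ must be small, since otherwise a multiple of $f_k$ cancels the $t$-component of $\varphi_{k+1}$. Together, these conditions force $e_k=F_k(f)$ to be close to the fixed number $|Sf|$, and the decreasing sequence $(e_k)$ passes this number only once. The next lemma makes this precise.

**Lemma 5.1.** *There are constants $K\ge1$ and $0<c_0\le1$, depending only on $q$, with the following property. Let the* **GAFR** *be applied in $X_q$ to $f$ with $|f|_{\mathcal A_1(\mathcal D)}\le1$. Let $e:=e_k>0$ and $\Delta:=\big|e-|Sf|\big|$. Suppose that $e^{1/(q-1)}\le v\le1$, and that either $v=e^{1/(q-1)}$ or $\Delta\ge Kv^q\ell(v)$. Then*
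$$
e_k-e_{k+1}\ge c_0\,e^3v^{2-q}.
$$

**Proof:** We have $\|f\|\le1$, $e\le1$, $\Delta\le1$ and $\|f_k\|\le2$. Let $\xi:=(f-f_k)/e$ and $w:=w(\xi)$. By (2.1), we can choose $\varphi=\pm\varphi_{k+1}$ with $F_\xi(\varphi)\ge e$. Let
$$
\lambda:=\kappa\,e\,v^{2-q}\le\kappa v,
$$
where $\kappa\in(0,1/112]$ will be fixed below. We claim that there is $d\in\operatorname{span}\{f_k,\varphi\}$ such that
$$
F_\xi(d)\ge e,\qquad R_\xi(-\lambda d)\le C\kappa^{q-1}\lambda e,\tag{5.1}
$$
with $C$ independent of $\kappa$. Granting this, we fix $\kappa$ so that $C\kappa^{q-1}\le1/2$. Lemma 4.1(iv) then gives
$$
e_{k+1}\le\|f-f_k-e\lambda d\|=e\|\xi-\lambda d\|\le e(1-c\lambda e),
$$
which is the assertion of the lemma. It remains to prove (5.1).

Suppose first that $v=e^{1/(q-1)}$ or $w\ge v$. We take $d=\varphi$. By Lemma 4.1(i),
$$
R_\xi(-\lambda\varphi)\le C\min\{\lambda^q,\ w^{q-2}\lambda^2\}.
$$
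If $v=e^{1/(q-1)}$, then $\lambda^q=\kappa^{q-1}\lambda e$. If $w\ge v$, then $w^{q-2}\lambda^2\le\kappa\lambda e$. In both cases (5.1) holds.

Now suppose that $w<v$ and $\Delta\ge Kv^q\ell$, where $\ell:=\ell(v)$. In the notation of Lemma 4.1(iii),
$$
e=F_\xi(f)=\alpha Sf+\beta Tf+\langle b,Yf\rangle .
$$
Moreover, $|Tf|\le|Tf_k|+e|T\xi|\le|Tf_k|+v$. Hence there is $C_1\ge2$, depending only on $q$, such that
$$
\big||\alpha|-1\big|+|b|\le C_1v^q\ell,\qquad\Delta\le C_1v^q\ell+2v^{q-1}|Tf_k| .
$$
We set $K:=2C_1$. Then $C_1v^q\ell\le\Delta/2\le1/2$, and the two inequalities give
$$
|\alpha|\ge\tfrac12,\qquad|Tf_k|\ge v\ell .
$$
We take
$$
d:=\varphi-\frac{T\varphi}{Tf_k}\,f_k .
$$
Then $Td=0$, and $F_\xi(d)=F_\xi(\varphi)\in[e,1]$ by (2.1). The other two components satisfy
$$
|Yd|\le2+\frac4{|Tf_k|}\le\frac8{|Tf_k|}\le\frac8{v\ell},\qquad
|Sd|=\frac{|F_\xi(d)-\langle b,Yd\rangle|}{|\alpha|}\le2(1+8C_1).
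$$
Since $\lambda|Yd|\le8\kappa/\ell\le1/(14\ell)$, Lemma 4.1(ii) applies and yields
$$
R_\xi(-\lambda d)\le C\lambda^2(1+v^{q-2})\le C\kappa\lambda e .
$$
This proves (5.1). $\square$

**Theorem 5.2.** *Let $1<q<2$. For all $m\ge2$,*
$$
c\,m^{-q/(q+2)}\le E_m(\mathbf{GAFR},X_q)\le C\,m^{-q/(q+2)}(\log m)^{2/3}.
$$

**Proof:** The lower bound follows from Corollary 3.2(i) and Lemma 4.2.

For the upper bound, we may assume that $|f|_{\mathcal A_1(\mathcal D)}=1$. Fix $0<\varepsilon\le1/2$, and put
$$
\nu:=\frac{2-q}q\in(0,1),\qquad z_0:=|Sf|,\qquad\Lambda:=K\ell\big(\varepsilon^{1/(q-1)}\big).
$$
Then $1\le\Lambda\le C\log^2(1/\varepsilon)$. We will count the indices $k\ge0$ with $e_k>\varepsilon$. For such $k$, let
$$
v:=\max\Big\{e_k^{1/(q-1)},\ \big(|e_k-z_0|/\Lambda\big)^{1/q}\Big\}\le1 .
$$
Since $K\ell(v)\le\Lambda$, Lemma 5.1 applies. Thus $[e_{k+1},e_k]$ contains the interval $J$ with right endpoint $e_k$ and length $c_0e_k^3v^{2-q}$.

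This length is at most $v^q$, because $e_k^2\le v^{2q-2}$. Hence $|z-z_0|\le2\Lambda v^q$ for $z\in J$. Since $q\nu=2-q$, we obtain
$$
\int_{e_{k+1}}^{e_k}\frac{dz}{|z-z_0|^\nu}\ge\frac{c_0e_k^3v^{2-q}}{(2\Lambda v^q)^\nu}\ge c\,\Lambda^{-\nu}e_k^3.\tag{5.2}
$$
On the other hand, $\int_0^{2\delta}|z-z_0|^{-\nu}dz\le C\delta^{1-\nu}$, uniformly in $z_0$. The intervals in (5.2) do not overlap. So, for $\delta\ge\varepsilon$, at most $C\Lambda^\nu\delta^{-2-\nu}$ indices satisfy $\delta<e_k\le2\delta$. Summing over $\delta=2^j\varepsilon$, $j\ge0$, we get
$$
\#\{k\ge0:e_k>\varepsilon\}\le C\varepsilon^{-2-\nu}\log^{2\nu}(1/\varepsilon).\tag{5.3}
$$

Now let $\varepsilon:=Bm^{-1/(2+\nu)}(\log m)^{2/3}$ with $B\ge2$. If $\varepsilon>1/2$, then $e_m\le1<2\varepsilon$. Otherwise, we use $\log(1/\varepsilon)\le\log m$ and $2\nu<\frac23(2+\nu)$ to see that the right side of (5.3) is at most $CB^{-2}m$. For $B=B(q)$ large enough this is at most $m$, and therefore $e_m\le\varepsilon$. Since $1/(2+\nu)=q/(q+2)$, the proof is complete. $\square$

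## 6. The Rescaled and the Chebyshev Greedy Algorithms for $X_q$

We first show that the gain in Theorem 5.2 is lost when $\lambda_m$ is given by the formula of the **RPGA** or by the line search of the **RRGA**. For the **RPGA**, we fix any $\gamma$ with $\rho(u)\le\gamma u^q$, and the constants may depend on $\gamma$ as well.

**Theorem 6.1.** *Let $1<q<2$, and let $\mathbf A$ be the* **RPGA** *or the* **RRGA**. *For all $m\ge1$,*
$$
c\,m^{1/q-1}\le E_m(\mathbf A,X_q)\le C\,m^{1/q-1}.
$$

**Proof:** The upper bound is Theorem 2.1. For the lower bound, let $0<\varepsilon\le1/2$, $f:=(0,1,0)$ and $g_\pm:=(\pm\varepsilon,1,0)$. Let $\mathcal D$ consist of $\bar g_\pm$ and the normalized coordinate vectors of $\{0\}\times\{0\}\times\ell_2$. We have $1\le\|g_\pm\|\le2$ and $|f|_{\mathcal A_1(\mathcal D)}\le2$.

For a unit vector $\xi=(s,t,0)$, formula (4.1) reads
$$
F_\xi=\frac{2s\,S+q\operatorname{sign}(t)|t|^{q-1}\,T}{2s^2+q|t|^q}.
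$$
By (2.1), only $\bar g_\pm$ can be selected, and all residuals stay in the plane $\{Y=0\}$. The denominator above is at most $2$, so every $r\ne0$ in this plane satisfies
$$
|Tr|\le\big(2|F_r(f)|\big)^{1/(q-1)}\|r\|.\tag{6.1}
$$

Since $\lambda_1\ne0$, the element $f_1$ is a best approximation to $f$ by multiples of $g_+$ or of $g_-$. For every real $a$ we have $\|f-ag_\pm\|\ge\max\{|1-a|,|a|\varepsilon\}\ge\varepsilon/2$. Hence $\varepsilon/2\le e_1\le\varepsilon$.

Let $k\ge1$ and $e_k>0$. Then $F_k(f)=e_k\le\varepsilon$, and so $|F_k(\varphi_{k+1})|\le2\varepsilon$. We claim that
$$
|\lambda_{k+1}|\le Ce_k\,\varepsilon^{1/(q-1)}.\tag{6.2}
$$
For the **RPGA**, this follows from the formula for $\lambda_{k+1}$.

For the **RRGA**, let $\hat r:=f-\hat f_{k+1}$. Either $\hat r=0$, or $F_{\hat r}(\varphi_{k+1})=0$ and therefore $|F_{\hat r}(f)|\le\varepsilon$. By (6.1), both $|T\hat r|$ and $|T(f-f_k)|$ are at most $(2\varepsilon)^{1/(q-1)}e_k$. Since $\lambda_{k+1}\varphi_{k+1}=f-f_k-\hat r$ and $T\varphi_{k+1}\ge1/2$, we obtain (6.2).

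Write $f_{k+1}=s_{k+1}\hat f_{k+1}$. Both $f_{k+1}$ and $\hat f_{k+1}$ lie within $1/2$ of $f$, so $|s_{k+1}|\le3$. It follows from (2.1) and (6.2) that
$$
e_{k+1}\ge F_k(f-f_{k+1})=e_k-s_{k+1}\lambda_{k+1}F_k(\varphi_{k+1})\ge e_k\big(1-C\varepsilon^{q/(q-1)}\big).
$$
We take $\varepsilon=cm^{1/q-1}$, with $c$ so small that the last factor is at least $1-\frac1{2m}$. Then $e_m\ge e_1/2\ge\varepsilon/4$, as required. $\square$

Finally, the **CGA** can cancel the $t$-component by using two consecutive dictionary elements, and so it converges as it does in a Hilbert space.

**Theorem 6.2.** *Let $1<q<2$. For all $m\ge1$,*
$$
c\,m^{-1/2}\le E_m(\mathbf{CGA},X_q)\le C\,m^{-1/2}.
$$

**Proof:** For the lower bound, let $\mathcal D$ consist of the normalized coordinate vectors, and let $f$ be the average of $2m$ of them. The norm of $X_q$ is equivalent to the Euclidean one, so every $m$-term approximation to $f$ has error at least $cm^{-1/2}$.

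For the upper bound, let $|f|_{\mathcal A_1(\mathcal D)}=1$ and $e_{k+2}>0$. We choose $j\in\{k,k+1\}$ and $d\in\operatorname{span}\{\varphi_{k+1},\varphi_{k+2}\}$ with $Td=0$ as follows.

If $|T\varphi_{k+2}|\le2|T\varphi_{k+1}|$, we take $j=k+1$ and $d=\varphi_{k+2}-a\varphi_{k+1}$ with $|a|\le2$. Since $F_j(\varphi_{k+1})=0$, (2.1) gives $|F_j(d)|\ge e_j$.

Otherwise, we take $j=k$ and $d=\varphi_{k+1}-a\varphi_{k+2}$ with $|a|<1/2$. Since $\varphi_{k+1}$ maximizes $|F_k|$ on $\mathcal D$, we have $|F_j(d)|\ge\frac12|F_k(\varphi_{k+1})|\ge e_j/2$.

In both cases $\|d\|\le3$, and after a change of sign, $F_j(d)\ge e_j/2$. Let $\xi:=(f-f_j)/e_j$ and $\lambda:=\kappa e_j$. If $\kappa=\kappa(q)\le1/3$ is small enough, Lemma 4.1(i) gives $R_\xi(-\lambda d)\le C\lambda^2\le\frac12F_\xi(\lambda d)$. By Lemma 4.1(iv),
$$
e_{k+2}\le e_j\|\xi-\lambda d\|\le e_j(1-ce_j^2).
$$
Therefore $e_{k+2}^{-2}\ge e_j^{-2}+c\ge e_k^{-2}+c$. Since $e_1\le e_0\le1$, we conclude that $e_m\le Cm^{-1/2}$. $\square$
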